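# Ad Hoc Teamwork Without Rewards: Learning a Sequential Task from a Responsive Teammate

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks when an agent that never sees a payoff can learn to cooperate optimally by watching its teammate. In one-shot matrix games with unrestricted payoffs, best responses never determine the agent's optimal action. We show that sequential tasks instead obey an all-or-nothing law. We consider finite cooperative Markov games with observed states and actions, any discount factor in (0,1), and an initial state to which the agent can return. If the teammate has a dominant policy, its behavior may reveal nothing about the agent's part of the task. In every other task, a single agent that knows only the states and actions finds an optimal policy with probability tending to one. This holds for any teammate that learns to best respond to a repeated history-dependent strategy, including any no-regret learner. We then suppose that the agent knows one decision of the teammate that it can tip either way, and that the teammate's best responses are exact. For fixed accuracy, teammate memory and strength of that decision, $O(\log|\Pi|)$ episodes suffice to find a near-best member of any finite set $\Pi$ of strategies. This rate is optimal, and neither of the two conditions can be dropped.

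**Keywords** ad hoc teamwork · task identification · Markov games · no-regret learning

## 1 Introduction

Autonomous systems are increasingly put to work beside agents that were built by someone else. Acting well in such a team, with no agreed protocol, is the *ad hoc teamwork problem* [19]. Melo and Sardinha [16] pointed out that the newcomer may not even know what the team is trying to do. In their formulation it receives no payoffs, and must infer the task from a teammate that best responds to its recent behavior.

Their work leaves two basic questions open. For which tasks does the teammate's behavior determine how the newcomer should act? And can this be learned at a cost logarithmic in the number of candidate tasks, as they show for predicting the teammate's actions?

For one-shot games the first question has a discouraging answer. Adding a term $f(a)$, which depends only on the newcomer's action, changes no best response of the teammate and can make any action optimal.

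This obstruction disappears when the task lasts more than one step with positive probability. The newcomer can then make its later behavior depend on what the teammate does now. It can balance one of the teammate's decisions and attach a candidate policy to each side. The teammate, pursuing only the team's payoff, picks the better one.

We make three contributions, all for environments in which the agent can return to the initial state.

First, we prove a dichotomy (Theorem 1). One agent learns an optimal policy in *every* task where the teammate has no dominant policy. It needs no task library, no model of the dynamics and no knowledge of the teammate's learning rule beyond a weak consistency property. Unless all strategies are equally good, best responses also determine the value of every strategy up to one affine map (Proposition 1).

Second, given one decision that it can tip and a teammate that responds exactly, the agent selects among $|\Pi|$ strategies in $O(\log|\Pi|)$ episodes (Theorem 2). No structure is assumed on the payoffs. Watching the teammate can thus be exponentially faster than sampling payoffs.

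Third, we prove lower bounds (Theorem 3). The logarithm is necessary, and finding the decision to tip may take $\Omega(|\Pi|)$ episodes. With $\delta$-best responses and the other parameters fixed, the worst-case cost is $1+|\Pi|\,\delta^{\Theta(1)}$, up to logarithmic factors.

## 2 The Task Identification Problem

### 2.1 A Sequential Perspective on Task Identification

We use the running example of [16].

> **Example 1** Two agents each order one part, an LCD panel or a motherboard (MB), from supplier A or B. Ordering the same part yields at most $-19$. In task $\tau_1$ the other payoffs are as follows, with the ad hoc agent choosing the row.
>
> | | A, LCD | B, LCD | A, MB | B, MB |
> |---|---|---|---|---|
> | **A, LCD** | | | 6 | 1 |
> | **B, LCD** | | | 4 | 6 |
> | **A, MB** | 4 | 2 | | |
> | **B, MB** | −1 | 4 | | |
>
> Task $\tau_2$ lowers the upper block by 2 and raises the lower block by 2. The agent should therefore buy panels in $\tau_1$ and motherboards in $\tau_2$. Each row has the same best response in both tasks, so a teammate that reacts to the last action reveals nothing. ◇

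A longer memory can separate these two tasks. No memory separates $U(a,b)$ from $U(a,b)+f(a)$, so a no-regret guarantee such as [16, Theorem 2] needs an identifiability condition on the task set. We obtain identifiability from the teammate's concern for the future.

### 2.2 Related Work

Early work on leading a best-response teammate assumes that the task is known [20]. Inferring a task from behavior is inverse reinforcement learning [17], which is ill-posed for a single optimal demonstrator. Known remedies vary the environment or the incentives [2, 8], or use the choice probabilities of an entropy-regularized partner [6, 9].

The closest work is that of Kleine Büning et al [14]. Their learner sees no rewards and commits to stationary policies in a cooperative Markov game with known dynamics. They show that ideal environments for identifying the reward exist, and obtain no regret under an additional assumption. Our result covers every environment with a return to the initial state and every task without a dominant policy. It also allows unknown dynamics and a teammate that sees only the play.

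In assistance games [11], Ananthakrishnan et al [3] design the algorithms of both players, and their assistant observes rewards. Their fastest method uses a shared code from action sequences to policies. Our teammate agrees to no code, and at a fixed discount factor the cost of signaling can exceed anything it gains by signaling.

In Stackelberg learning, Zhao et al [22] prove an exponential lower bound with a myopic cooperative follower, even when rewards are observed. Haghtalab et al [12] treat a follower's foresight as an obstacle. Zhang et al [21] learn utilities from no-regret agents by paying them, but only up to terms such as $f(a)$.

Several of our tools are borrowed:

- locating indifference by bisection, from [15];
- querying a no-regret learner with rapidly growing blocks, from [7];
- using continuation play to create incentives and indifference, from repeated games [1, 10];
- random offers, menus and exponentially small incentives, from [5], [13] and [4], respectively.

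To our knowledge, the dichotomy and the logarithmic bound are new.

## 3 Learning the Task from the Teammate

### 3.1 Notation and Nomenclature

An *environment* has a finite state set $\mathcal X$, an initial state $x_0$, a transition kernel $\mathsf P$ and a parameter $\gamma\in(0,1)$. The ad hoc agent has a finite action set $\mathcal A$ and the teammate a finite action set $\mathcal B$, each with at least two elements. As in [16], several teammates are treated as one.

An *episode* starts at $x_0$. At each step the two agents act simultaneously. The episode then ends with probability $1-\gamma$, and otherwise the state moves according to $\mathsf P$. Both agents observe states and actions. One-shot matrix games correspond to the excluded case $\gamma=0$.

A *task* is a common payoff function $r:\mathcal X\times\mathcal A\times\mathcal B\to[0,1-\gamma]$. With this scaling, all expected episode payoffs lie in $[0,1]$.

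A *strategy* maps histories within an episode to distributions over actions. A random choice of strategy is equivalent to a single strategy. A *policy* is a strategy that depends only on the current state.

For a strategy $\sigma$ of the agent, let $J(\sigma,x)$ be the expected payoff from $x$ when the teammate best responds, and let $J(\sigma)=J(\sigma,x_0)$. The *loss* of a teammate strategy against $\sigma$ is the amount by which its expected payoff falls short of $J(\sigma)$.

The *worth* of action $b$ at history $h$ is the expected remaining payoff if the teammate plays $b$ and best responds afterwards. By telescoping,

$$\text{loss}=\mathbb E\sum_t\Big(\max_b \text{worth}(h_t,b)-\text{worth}(h_t,b_t)\Big).\tag{1}$$

Finally, let $V^+(x)=\sup_\sigma J(\sigma,x)$ and $V^-(x)=\inf_\sigma J(\sigma,x)$. The first is the value of a Markov decision problem over joint actions, so one deterministic policy $\pi^+$ attains it at all states. The second is the value of a discounted zero-sum stochastic game, so one randomized policy $\pi^-$ attains it at all states [18].

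A strategy $\sigma$ is *optimal* if $J(\sigma)=V^+(x_0)$. A task is *trivial* if every strategy is optimal.

### 3.2 Problem Formulation

The agents play a sequence of episodes of a fixed task. The ad hoc agent never observes a payoff. Its *regret* $R_n$ is $nV^+(x_0)$ minus the expected total payoff of the first $n$ episodes.

**Assumption 1 (Return)** *There is $\kappa>0$ with the following property. From any state and against any teammate strategy, an agent acting uniformly at random reaches $x_0$ before the episode ends with probability at least $\kappa$.*

To *return* means to act uniformly until the state is $x_0$. Assumption 1 holds with $\kappa=1$ for a matrix game repeated within the episode. It also holds for tasks that reset, such as pursuit with a time limit on each chase.

**Assumption 2 (Consistency)** *There are numbers $\epsilon_k\to0$ with the following property. Suppose that the agent follows any fixed sequence of strategies for $t\ge0$ episodes, and then one strategy for a block of at least $k(t+1)$ episodes. Then the teammate's expected loss, averaged over the block, is at most $\epsilon_k$.*

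The agent does not know the $\epsilon_k$. Suppose that the teammate's expected external regret over $n$ episodes is at most $g(n)=o(n)$ against every fixed sequence. Its total loss in the block is then at most $g(n)+t$, so it is consistent. Such a teammate needs to observe only the play and its payoffs.

**Definition 1** A deterministic policy of the teammate is *dominant* if it is a best response to every strategy of the agent. A task is *responsive* if there is no dominant policy.

### 3.3 An Agent for All Responsive Tasks

> **Example 1 (cont.)** Suppose that another production cycle follows with probability $\gamma$. In the first cycle, the agent buys a panel from A with probability $2/7$ and from B otherwise. In both tasks, this gives the two motherboard suppliers the same immediate payoff.
>
> If the teammate orders a motherboard from A, the agent buys panels from A for the rest of the episode. Otherwise it buys motherboards from A. These continuations are worth 6 and 4 per cycle in $\tau_1$, and 4 and 6 in $\tau_2$. So the teammate's first order reveals the task, however small $\gamma$ is. ◇

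We now describe the general form of this experiment.

**Definition 2** A *design* consists of:

- a strategy, called the *approach*;
- a set $H$ of histories that end in a common state $z$, none a prefix of another;
- an action $\hat b\in\mathcal B$;
- two strategies $o_0,o_1$ starting from $z$, called the *offers*, and an integer $L\ge1$.

For $\lambda\in[0,1]$ and strategies $\sigma_0,\sigma_1$, the *gate* $G_\lambda(\sigma_0,\sigma_1)$ is the following strategy.

1. Follow the approach until a history in $H$ occurs. If none occurs, follow it throughout.
2. In each of the next $L$ steps, act as $o_1$ with probability $\lambda$ and as $o_0$ otherwise. The teammate's *answer* is $s=1$ if it plays $\hat b$ in the first of these steps, and $s=0$ otherwise.
3. Return, and start $\sigma_s$ afresh.

Let $Q_s(\lambda,w)$ be the largest worth at $H$ of an action with answer $s$, when completing the return in step 3 is worth $w\in[0,1]$. In the gate, $w=J(\sigma_s)$.

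**Definition 3** A design is a *lever of strength* $c$, where $0<c\le\min\{1/2,\,1/L,\,\kappa\gamma^L\}$, if:

- **(L1)** Whatever the agent does after $H$, every teammate strategy with loss at most $c$ reaches $H$ with probability at least $c$.
- **(L2)** For all $w,w'\in[0,1]$, we have $Q_1(1,w)\ge Q_0(1,w')+c$ and $Q_0(0,w')\ge Q_1(0,w)+c$.

A lever is thus a decision that the teammate does face and that the agent can tip either way.

**Lemma 1** *There is a countable family of designs, depending only on $\mathcal X,x_0,\mathcal A,\mathcal B$, that contains a lever for every responsive nontrivial task in every environment satisfying Assumption 1.*

*Proof* See Appendix A.2. □

The agent does not know which design is a lever, so it tries more and more of them. A *test* is a design from this family together with rationals $\lambda\in[0,1]$ and $q>0$. Fix an enumeration of the tests, and let $\pi_{\rm u}$ be the uniform policy.

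**Algorithm 1** Universal ad hoc agent, with parameter $k$.

1. For each of the first $k$ tests and each deterministic policy $\pi$, play $G_\lambda(\pi_{\rm u},\pi)$ for $k(t+1)$ episodes, where $t$ is the number of episodes already played.
2. Say that a test *supports $\pi$ over $\pi'$* if answer 1 occurred in at least a fraction $q$ of its episodes with $\pi$, and answer 0 in at least a fraction $q$ of those with $\pi'$.
3. Scan the deterministic policies, keeping an incumbent. Replace it by the challenger if the first test that supports either over the other supports the challenger.
4. Play the final incumbent $\hat\pi_k$ from then on.

**Theorem 1** *Let the environment satisfy Assumption 1.*

*(i) If the task is responsive and the teammate satisfies Assumption 2, then*
$$\lim_{k\to\infty}\mathbb P[\hat\pi_k\text{ is optimal}]=1.$$
*If the agent is told $n$ and uses the largest $k$ for which step 1 takes at most $\log n$ episodes, then $R_n/n\to0$.*

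*(ii) For all deterministic policies $\rho$ of the teammate and $\pi$ of the agent, there is a task in which $\rho$ is dominant and optimal play requires following $\pi$. With a teammate that always plays $\rho$, no agent has $R_n/n\to0$ in all these tasks.*

*Proof* See Appendix A.3. □

Part (i) has no genericity condition. It applies even if the teammate's action has no effect on the state, and even if one of its actions always gives a strictly higher immediate payoff. It is enough that some promise makes the teammate change one decision.

Best responses in fact determine more than the optimal policy.

**Proposition 1** *Let Assumption 1 hold, and let $r$ be responsive and nontrivial. Let $\tilde r$ be another task, with values $\tilde J$. Suppose that every strategy of the agent has a best response common to both tasks. Then $\tilde J=\alpha J+\alpha_0$ for constants $\alpha\ge0$ and $\alpha_0$.*

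*Proof* See Appendix A.4. □

### 3.4 Learning in Logarithmically Many Episodes

Theorem 1 gives no rate. To obtain one, we quantify the teammate's rationality.

**Assumption 3 (Bounded Rationality)** *After any past play, if the agent uses one strategy for $2N$ episodes, then the teammate's expected loss, averaged over the last $N$ of them, is at most $\delta$.*

If strategies are regarded as the actions of a matrix game, the memory-$N$ teammate of [16] satisfies this with $\delta=0$. That teammate is informed of the agent's past strategies. A no-regret learner that sees only the play, and is restarted periodically, satisfies it with small $\delta>0$ for large $N$.

A gate compares one candidate with a threshold. To compare many at once, the agent draws a candidate at random and announces it through its own actions. It then lets the teammate accept or refuse that candidate at a gate. Since bad candidates can be refused, the value of this option reflects only the good ones. A second gate, placed *before* the draw, lets the teammate choose between the options on two halves of the candidates.

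Let $\Pi$ be a finite set of strategies, padded with repetitions to size $2^\ell$, where $\ell=\lceil\log_2|\Pi|\rceil$. Fix $\pi^\circ\in\Pi$ and an integer $0\le j\le\ell$. Split $\Pi$ into groups $\{\pi_u:u\in\{0,1\}^j\}$.

For a group and a set $S\subseteq\{0,1\}^j$, the *lottery* $Z_\lambda(S)$ is the following strategy.

1. For $j$ steps, choose uniformly between two fixed actions. This spells a word $u$.
2. Return.
3. Play $G_\lambda(\pi^\circ,\pi_u)$ if $u\in S$, and $G_\lambda(\pi^\circ,\pi^\circ)$ otherwise.

The query $\mathrm{Ask}(\lambda,\sigma_0,\sigma_1)$ plays $G_\lambda(\sigma_0,\sigma_1)$ for $2N$ episodes and picks one of the last $N$ uniformly at random. It repeats this until the picked episode contains an answer, which it reports. If $\delta>0$, it reports the majority of several such answers.

For a target accuracy $\varepsilon$, put $\eta=c^{5j+2}\varepsilon/60$.

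**Algorithm 2** Selection by lotteries.

The procedure $\mathrm{Find}(\lambda)$ has four steps.

1. If $\mathrm{Ask}(\lambda,\pi^\circ,\pi^\circ)=1$, output $\pi^\circ$ and stop.
2. Bisect $[0,1]$ with the queries $\mathrm{Ask}(\cdot,Z_\lambda(\emptyset),Z_\lambda(\emptyset))$. Move the upper end on answer 1 and the lower end on answer 0. Stop when the length is at most $c\eta/2$, and let $\nu$ be the upper end.
3. For each group, start with $S=\{0,1\}^j$. For each bit in turn, split $S$ into $S_0,S_1$ by that bit, and keep $S_s$, where $s=\mathrm{Ask}(\nu,Z_\lambda(S_0),Z_\lambda(S_1))$. If the remaining word $u$ has $\mathrm{Ask}(\lambda,\pi^\circ,\pi_u)=1$, output $\pi_u$ and stop.
4. Output "none".

The main loop sets $\hat\pi=\pi^\circ$ and bisects $[0,1]$ with $\mathrm{Find}$. When $\mathrm{Find}$ outputs a strategy, the loop moves the upper end and stores that strategy as $\hat\pi$. Otherwise it moves the lower end. When the length is at most $c^2\varepsilon/6$, it outputs $\hat\pi$.

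**Theorem 2** *Let Assumptions 1 and 3 hold. Suppose that the agent is given $N$, $\delta$, $c$ and a lever of strength $c$. Let $|\Pi|\ge2$ and $\varepsilon,\zeta\in(0,1)$.*

*(i) If $\delta=0$, Algorithm 2 with $j=\ell$ almost surely outputs $\hat\pi$ with $J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon$. Its expected number of episodes is*
$$O\Big(\frac Nc\,\log|\Pi|\,\log^2\frac1{c\varepsilon}\Big).$$

*(ii) If $0<\delta\le c^3\varepsilon/180$, then for a suitable $j$ the same guarantee holds with probability at least $1-\zeta$. The expected number of episodes is*
$$\tilde O\Big(\frac Nc\big(1+|\Pi|\,(\delta/\varepsilon)^{\theta}\big)\Big),\qquad\theta=\frac1{5\log_2(1/c)},$$
*where $\tilde O$ hides factors polylogarithmic in $|\Pi|$, $1/c$, $1/\varepsilon$ and $1/\zeta$.*

*Proof* See Appendix A.5. □

Suppose that the task belongs to a known library $\mathcal T$, as in [16], and that the dynamics are known. Taking one optimal policy per task gives a cost proportional to $\log|\mathcal T|$ in part (i). With no library or model, taking all deterministic policies gives $|\mathcal X|\log|\mathcal A|$. The algorithm itself does no planning and maintains no belief.

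The incentives used in part (i) are exponentially small in $\ell$. When every state is visited often, inverse-polynomial precision is enough.

**Corollary 1** *In the setting of Theorem 2, suppose that under every pair of deterministic policies each state is visited in an episode with probability at least $p>0$. Suppose also that $\delta\le c^3p(1-\gamma)\varepsilon/360$, and that $p$ and $\gamma$ are known. Then an $\varepsilon$-optimal policy can be found with probability at least $1-\zeta$. The expected number of episodes is $N$ times a polynomial in $|\mathcal X|$, $|\mathcal A|$, $1/c$, $1/p$, $1/(1-\gamma)$, $1/\varepsilon$ and $\log(1/\zeta)$.*

*Proof* See Appendix A.6. □

## 4 Limits of the Approach

The restrictions in Theorem 2 are needed already for repeated matrix games. Say that an agent *solves* a family of tasks in $n$ episodes if, in each of them, it outputs a $1/4$-optimal member of $\Pi$ after $n$ episodes with probability at least $1/2$.

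**Theorem 3** *For each $M\ge2$ and each item below, there are $M$ responsive tasks, with teammates, for which the item holds. They have one state, $|\mathcal B|=2$ and $\gamma=1/4$. The teammates satisfy Assumption 3 with $N=1$, and a set $\Pi$ of $M$ policies contains an optimal policy for each task.*

*(i) With $\delta=0$ and a known common lever of strength $1/8$, solving the family requires $n\ge\frac14\log_2(M/6)$.*

*(ii) With any given $\delta>0$ and the same lever, it requires $n\ge\delta(M/2-1)$.*

*(iii) With $\delta=0$ and no lever given, it requires $n\ge\frac34(M/2-1)$.*

*Proof* See Appendix A.7. □

In the family used for (i), one of $M$ indices carries a bonus. Each observed payoff tests a single index, and best responses to policies do not depend on which index it is. An agent that sees payoffs but uses only policies therefore needs $\Omega(M)$ episodes. Algorithm 2 sees no payoffs and needs $O(\log M)$.

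Part (ii) concerns the approximate best responses discussed at the end of [16]. A fixed tolerance changes the cost of learning from logarithmic to linear in the number of candidates.

## 5 Conclusions

In sequential tasks with a return to the initial state and a consistent teammate, the only obstacle to learning without rewards is a dominant policy. Any decision that the agent can influence allows it to compare arbitrary strategies. If that decision is known and responses are exact, two nested uses of it halve the set of candidates.

Our results need a teammate that responds to history-dependent behavior within an episode. They do not cover one that only counts the agent's actions at each state. Two further cases remain open: several teammates that adapt separately, and an agent that observes its teammate only through private noisy signals.

## A Proofs

### A.1 Preliminary results

Call an answer $s$ at a gate *$\eta$-wrong* if $Q_s(\lambda,J(\sigma_s))<Q_{1-s}(\lambda,J(\sigma_{1-s}))-\eta$.

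**Lemma 2** *Under Assumption 1, for every design, all $w\ge w'$ and all $\eta>0$,*

$$\kappa\gamma^L(w-w')\le Q_s(\lambda,w)-Q_s(\lambda,w')\le w-w',\tag{2}$$
$$|Q_s(\lambda,w)-Q_s(\lambda',w)|\le L|\lambda-\lambda'|,\tag{3}$$
$$\mathbb P[\text{an }\eta\text{-wrong answer occurs}]\le\text{loss}/\eta.\tag{4}$$

*Proof* $Q_s(\lambda,w)$ is a maximum, over teammate strategies, of expressions $R+Dw$. Here $R$ is the expected payoff before the return is completed, and $D\in[\kappa\gamma^L,1]$ is the probability of completing it. This gives (2).

For (3), fix the teammate's strategy and change $\lambda$ to $\lambda'$ in one step at a time. Continuation values lie in $[0,1]$, so each of the $L$ changes moves the value by at most $|\lambda-\lambda'|$.

Inequality (4) follows from (1). □

**Lemma 3** *Fix a lever. If $w>w'$ and $w^\circ$ lie in $[0,1]$, there is a rational $\lambda$ with*
$$Q_1(\lambda,w')<Q_0(\lambda,w^\circ)<Q_1(\lambda,w).$$

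*Proof* By (L2) and (3), some $\lambda$ satisfies $Q_1(\lambda,(w+w')/2)=Q_0(\lambda,w^\circ)$. Both inequalities hold there by (2). By (3), they also hold at nearby rationals. □

### A.2 Proof of Lemma 1

Let $\Delta=V^+(x_0)-V^-(x_0)>0$. From any state $x$, compare returning and then playing $\pi^+$ with returning and then playing $\pi^-$. Against the first strategy, the teammate can behave until $x_0$ as it does in a best response to the second. Hence $V^+(x)\ge V^-(x)+\kappa\Delta$.

Define
$$K^\pm(x,a,b)=r(x,a,b)+\gamma\sum_{x'}\mathsf P(x'\mid x,a,b)V^\pm(x').$$
With $\omega=\gamma\kappa\Delta/2$, we obtain
$$K^+\ge K^-+2\omega.\tag{5}$$

Call $b$ *safe* at $x$ if $K^-(x,a,b)\ge K^+(x,a,b')$ for all $a$ and all $b'\ne b$. All continuation values lie between $V^-$ and $V^+$. So a safe action has maximal worth at every history ending in $x$, against every strategy.

Let $\rho$ be a deterministic policy that plays a safe action wherever one exists. Suppose that every state reachable from $x_0$ under $\rho$ had a safe action. Then $\rho$ would be dominant by (1), which is excluded. So there is a history
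$$\hat h=(x_0,a_0,b_0,\dots,x_d),$$
with positive transition probabilities, in which each $b_i$ is safe at $x_i$ and $z=x_d$ has no safe action. Put $H=\{\hat h\}$.

Fix any $a\in\mathcal A$, and let $\hat b$ maximize $K^+(z,a,\cdot)$. Since $\hat b$ is not safe, there are $a'$ and $b'\neq\hat b$ with
$$\omega'=K^+(z,a',b')-K^-(z,a',\hat b)>0.$$

Let $\xi=\min\{\omega,\omega'\}/4$, and choose $L$ with $\gamma^L\le\xi$. By continuity, there is a policy $\bar\pi$ with rational probabilities and $J(\bar\pi,x)\le V^-(x)+\xi$ for all $x$.

*The approach.* Play $a_i$ at the prefix of $\hat h$ that ends in $x_i$. Play $\bar\pi$ once the history has left $\hat h$.

At that prefix, $b_i$ is worth at least $K^-(x_i,a_i,b_i)$, whatever follows $\hat h$. By (5) and safety, any other action $b$ is worth at most
$$K^-(x_i,a_i,b)+\xi\le K^+(x_i,a_i,b)-\omega\le K^-(x_i,a_i,b_i)-\omega.$$

Let $p_0>0$ be the probability of $\hat h$ when the teammate always plays the $b_i$. Suppose that it plays $b_i$ with probability $k_i$. Then $\hat h$ has probability $p_0\prod_ik_i$, and a deviation at some prefix has probability at least
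$$p_0\sum_i(1-k_i)\prod_{i'<i}k_{i'}=p_0\Big(1-\prod_ik_i\Big).$$
By (1), a loss of at most $\omega p_0/2$ forces $\mathbb P[\hat h]\ge p_0/2$. This is (L1) for small $c$.

*The offers.* Offer $o_1$ plays $a$, followed by $\pi^+$ if the teammate played $\hat b$ and by $\bar\pi$ otherwise. Offer $o_0$ plays $a'$, followed by $\bar\pi$ if the teammate played $\hat b$ and by $\pi^+$ otherwise.

Suppose first that the offers are followed forever. Against $o_1$, action $\hat b$ beats every other action by at least $2\omega-\xi$, by (5). Against $o_0$, action $b'$ beats $\hat b$ by at least $\omega'-\xi$.

Changing play after $L$ steps moves each worth by at most $\gamma^L\le\xi$. Both margins therefore remain at least $\xi$, which is (L2) for small $c$.

The design is specified by a finite history, three actions, two rational policies and an integer. There are countably many such designs. □

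### A.3 Proof of Theorem 1

*Part (i).* In a trivial task every output is optimal, so assume that the task is nontrivial. Fix deterministic policies with $J(\pi)>J(\pi')$, and let $w^\circ=J(\pi_{\rm u})$. The schedule in step 1 is fixed in advance, so the expected average loss in each block is at most $\epsilon_k$.

*No fixed test misleads.* Take any test, whether or not its design is a lever. By (2), $Q_1(\lambda,J(\pi'))<Q_1(\lambda,J(\pi))$. So at least one of the following holds:
$$Q_1(\lambda,J(\pi'))<Q_0(\lambda,w^\circ),\qquad Q_0(\lambda,w^\circ)<Q_1(\lambda,J(\pi)).$$
In the first case, answer 1 with $\pi'$ is wrong by a margin independent of $k$. In the second, the same is true of answer 0 with $\pi$. By (4), the expected frequency of that answer tends to zero. Hence the probability that this test supports $\pi'$ over $\pi$ tends to zero.

*Some test succeeds.* By Lemmas 1 and 3, there is a test $i^*$ whose design is a lever of some strength $c>q$, and for which both displayed inequalities hold.

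By (L1), the conditional probability of an answer in an episode is at least $c$ minus the teammate's loss in that episode. The frequency of answers in a block differs from the average of these conditional probabilities by a martingale average of variance at most $1/k$. The average loss and the frequency of wrong answers both tend to zero in probability. So test $i^*$ supports $\pi$ over $\pi'$ with probability tending to one.

Only finitely many tests precede $i^*$, and there are finitely many pairs of deterministic policies. With probability tending to one, every comparison between policies of different value is therefore correct. In that event $\hat\pi_k$ is optimal.

For the regret, let $t\le\log n$ be the length of step 1. Both $k$ and $k'=\lfloor(n-t)/(t+1)\rfloor$ tend to infinity with $n$. Losses are nonnegative. So the expected loss after step 1 on the event $\hat\pi_k=\pi$ is at most the expected loss when $\pi$ is played regardless, which is at most $n\epsilon_{k'}$. Thus
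$$R_n\le t+n\,\mathbb P[\hat\pi_k\text{ is not optimal}]+n|\mathcal A|^{|\mathcal X|}\epsilon_{k'}=o(n).$$

*Part (ii).* Let $C=1/(1-\gamma)$ and
$$r(x,a,b)=\frac{1-\gamma}{C+1}\Big(C\,\mathbf 1[b=\rho(x)]+\mathbf 1[a=\pi(x)]\Big).$$
Apart from the common factor, a single deviation from $\rho$ costs $C$ now and gains at most $\gamma/(1-\gamma)<C$ later. So $\rho$ is dominant, and the optimal value 1 is attained only by following $\pi$.

Take two policies $\pi$ that differ at every state. With a teammate that always plays $\rho$, play has the same law in the two tasks. Every step is a mistake in at least one of them, so the two regrets sum to at least $n/(C+1)$. □

### A.4 Proof of Proposition 1

Let $\Gamma$ be the set of pairs $(J(\sigma),\tilde J(\sigma))$, and write $\tilde Q_s$ for worths under $\tilde r$.

*$\Gamma$ is monotone.* Suppose that $J(\sigma)>J(\sigma')$. Take a lever for $r$, and take $\lambda$ from Lemma 3 with $w^\circ=J(\pi_{\rm u})$. The common best responses to $G_\lambda(\pi_{\rm u},\sigma)$ and $G_\lambda(\pi_{\rm u},\sigma')$ reach $H$ with positive probability. They answer 1 and 0, respectively.

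These responses have zero loss under $\tilde r$, so
$$\tilde Q_1(\lambda,\tilde J(\sigma))\ge\tilde Q_0(\lambda,\tilde J(\pi_{\rm u}))\ge\tilde Q_1(\lambda,\tilde J(\sigma')).$$
By (2), $\tilde J(\sigma)\ge\tilde J(\sigma')$.

*$\Gamma$ has constant slope.* Let $\pi_t=(1-t)\pi^-+t\pi^+$, $w(t)=J(\pi_t)$ and $\tilde w(t)=\tilde J(\pi_t)$. Both functions are Lipschitz and $w(1)>w(0)$. So both are differentiable at some $t_0\in(0,1)$ with $w'(t_0)>0$. Put $\alpha=\tilde w'(t_0)/w'(t_0)$.

For a strategy $\sigma$ and an integer $m$, let $\sigma^{m,t}$ follow $\sigma$ for $m$ steps, return, and then follow $\pi_t$. Its two values are $F(w(t))$ and $\tilde F(\tilde w(t))$, where $F$ and $\tilde F$ are convex and 1-Lipschitz.

Let $D_t\ge\kappa\gamma^m$ be the probability that a common best response completes the return. Then $D_t$ is a subgradient of $F$ at $w(t)$ and of $\tilde F$ at $\tilde w(t)$. As $t\to t_0$ from one side, $D_t$ tends to the corresponding one-sided derivative of $F$, which is positive.

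If $\alpha\ne0$, this limit is also the derivative of $\tilde F$ on the side from which $\tilde w(t)$ approaches. If $\alpha=0$, the increment of $\tilde F(\tilde w(t))$ is $o(|t-t_0|)$. In both cases,
$$\lim_{t\to t_0}\frac{\tilde J(\sigma^{m,t})-\tilde J(\sigma^{m,t_0})}{J(\sigma^{m,t})-J(\sigma^{m,t_0})}=\alpha.$$
So a continuous arc of $\Gamma$ passes with slope $\alpha$ through the point given by $\sigma^{m,t_0}$, and extends to both sides of it.

Every $v\in(V^-(x_0),V^+(x_0))$ equals $J(\sigma^{m,t_0})$ for some $\sigma$ and $m$. To see this, take $m$ large and move $\sigma$ continuously from $\pi^-$ to $\pi^+$.

By monotonicity, all points of $\Gamma$ with first coordinate at or near $v$ are squeezed between points of the arc. Over this open interval, $\Gamma$ is therefore the graph of a function with derivative $\alpha$ everywhere. That function is affine, and $\alpha\ge0$.

Finally, for any $\sigma$, the values of $\sigma^{m,t_0}$ lie on this line and converge to those of $\sigma$ as $m\to\infty$. □

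### A.5 Proof of Theorem 2

We first assume that no query reports an $\eta$-wrong answer, and justify this at the end.

Put $w^\circ=J(\pi^\circ)$ and $\varepsilon'=c\varepsilon/3$, so that $\eta\le\varepsilon'/2$. Define the *gain*
$$g(\lambda,\pi)=Q_1(\lambda,J(\pi))-Q_0(\lambda,w^\circ).$$

#### A.5.1 The procedure Find

**Lemma 4** *If $\mathrm{Find}(\lambda)$ outputs $\pi$, then $g(\lambda,\pi)\ge-\eta$. If some $\pi\in\Pi$ has $g(\lambda,\pi)\ge\varepsilon'$, then $\mathrm{Find}(\lambda)$ outputs a strategy.*

*Proof* A strategy is output only after it receives answer 1, which proves the first claim. For the second, we may assume that step 1 reported 0, so $g(\lambda,\pi^\circ)\le\eta$. Consider a group containing a strategy with gain at least $\varepsilon'$. We show that step 3 succeeds if it reaches this group.

*The value of a gate.* We have
$$J(G_\lambda(\pi^\circ,\pi))=\Psi\big(Q_0(\lambda,w^\circ)+g(\lambda,\pi)_+\big),$$
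where $g_+=\max\{g,0\}$ and $\Psi(v)$ is the teammate's optimal payoff when reaching $H$ is worth $v$.

The function $\Psi$ is nondecreasing and 1-Lipschitz. If $v'$ is the worth of $H$ under an actual continuation, then (L1) gives $\Psi(v)-\Psi(v')\ge c(v-v')$ for $v\ge v'$.

Let $y_u=J(G_\lambda(\pi^\circ,\pi_u))-J(G_\lambda(\pi^\circ,\pi^\circ))$. Since $g(\lambda,\pi^\circ)_+\le\eta$, these properties give:

- (a) $y_u\ge-\eta$ for every $u$;
- (b) if $g(\lambda,\pi_u)\ge\varepsilon'$, then $y_u\ge c(\varepsilon'-\eta)\ge c^2\varepsilon/6$;
- (c) if $y_u>\eta$, then $g(\lambda,\pi_u)>\eta$.

*The value of a lottery.* Put
$$Y(S)=\sum_{u\in S}(y_u)_+,\qquad W=J(Z_\lambda(\emptyset)),\qquad \beta=(\gamma/2)^j\ge c^{2j}.$$
Whatever the teammate does, the probability $D_u$ that $u$ is spelled and the return is completed lies in $[c\beta,\beta]$. Also $\sum_uD_u\le1$.

Fix the teammate's behavior before the gate, and let it best respond from then on. Its payoff against $Z_\lambda(S)$ exceeds its payoff against $Z_\lambda(\emptyset)$ by $\sum_{u\in S}D_uy_u$. Applying this to a best response to each of the two lotteries, and using (a), gives
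$$c\beta Y(S)-\eta\le J(Z_\lambda(S))-W\le\beta Y(S).\tag{6}$$

*Balancing.* Throughout step 2, the difference $Q_1(\cdot,W)-Q_0(\cdot,W)$ is at least $-\eta$ at the upper end and at most $\eta$ at the lower end. Initially this follows from (L2). By (3), the difference is $(2/c)$-Lipschitz. Hence
$$|Q_1(\nu,W)-Q_0(\nu,W)|\le2\eta.\tag{7}$$

*Halving.* Suppose that $S$ is split and the answer is $s$. By (2) and (6),
$$Q_s(\nu,J(Z_\lambda(S_s)))\le Q_s(\nu,W)+\beta Y(S_s),$$
$$Q_{1-s}(\nu,J(Z_\lambda(S_{1-s})))\ge Q_{1-s}(\nu,W)+c^2\beta Y(S_{1-s})-\eta.$$
The answer is not $\eta$-wrong, so (7) yields $Y(S_s)\ge c^2Y(S_{1-s})-4\eta/\beta$.

Add $c^2Y(S_s)$ to both sides and divide by $1+c^2$. Since $c\le1/2$,
$$Y(S_s)\ge c^3Y(S)-4\eta/\beta.$$
Initially $Y(S)\ge c^2\varepsilon/6$, by (b). After $j$ splits, the remaining word satisfies
$$(y_u)_+\ge\frac{c^{3j+2}\varepsilon}{6}-\frac{8\eta}{\beta}\ge\frac{c^{3j+2}\varepsilon}{30}>\eta.$$
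By (c), answer 0 to the final query would be $\eta$-wrong. So $\pi_u$ is output. □

#### A.5.2 The main loop

Let $[\lambda_-,\lambda_+]$ be the current interval. By (L2) and Lemma 4, the loop maintains
$$g(\lambda_+,\hat\pi)\ge-\eta,\qquad g(\lambda_-,\pi)<\varepsilon'\quad\text{for all }\pi\in\Pi.$$
At the end $\lambda_+-\lambda_-\le c\varepsilon'/2$, so (3) gives $g(\lambda_+,\pi)\le2\varepsilon'$ for all $\pi\in\Pi$. Therefore
$$Q_1(\lambda_+,J(\pi))-Q_1(\lambda_+,J(\hat\pi))\le3\varepsilon'=c\varepsilon.$$
By (2), $J(\pi)-J(\hat\pi)\le\varepsilon$.

#### A.5.3 Cost and reliability

Let $\Lambda=\log(1/(c\varepsilon))$. There are $O(\Lambda)$ calls to $\mathrm{Find}$, so the number of queries is at most
$$m=O\Big(\Lambda\big(j\log(1/c)+\Lambda+2^{\ell-j}(j+1)\big)\Big).$$

Given the past, the episode picked from a block has the law of an episode played against a teammate strategy with loss at most $\delta\le c$. By (L1), it contains an answer with probability at least $c$. So one answer costs at most $2N/c$ episodes in expectation. By (4), it is $\eta$-wrong with conditional probability at most $\delta/(c\eta)$.

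If $\delta=0$, then almost surely no answer is $\eta$-wrong. Taking $j=\ell$ proves (i).

For (ii), take the largest $j\le\ell$ with $\delta\le c^{5j+3}\varepsilon/180$, that is, with $\delta\le c\eta/3$. Each answer is then $\eta$-wrong with conditional probability at most $1/3$. By the Azuma–Hoeffding inequality, majorities of $O(\log(m/\zeta))$ answers avoid $\eta$-wrong reports in all queries with probability at least $1-\zeta$.

If $j<\ell$, maximality gives $c^{5j}<180\,\delta/(c^8\varepsilon)$. Raise this to the power $\theta\le1/5$ and use $c^{5\theta}=1/2$. The result is $2^{-j}\le9(\delta/\varepsilon)^\theta$. So in all cases $2^{\ell-j}\le1+18|\Pi|(\delta/\varepsilon)^\theta$, which proves (ii). □

### A.6 Proof of Corollary 1

Let $\pi$ be a deterministic policy and $V=J(\pi,\cdot)$. Let $\rho$ be a deterministic policy that best responds to $\pi$ from every state. Put
$$d=\max_{x,a,b}\Big(r(x,a,b)+\gamma\sum_{x'}\mathsf P(x'\mid x,a,b)V(x')-V(x)\Big).$$
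Then $V^+(x_0)-J(\pi)\le d/(1-\gamma)$.

Change $(\pi,\rho)$ to the maximizing $(a,b)$ at the maximizing state $x$. This raises the payoff from $x_0$ by $d$ times the expected number of visits to $x$, hence by at least $pd$.

Apply Theorem 2, with accuracy $\varepsilon_1=p(1-\gamma)\varepsilon/2$, to the deterministic policies that differ from $\pi$ in at most one state. There are at most $|\mathcal X||\mathcal A|$ of them. If the optimality gap of $\pi$ is $e$, the gap of the output is at most $(1-p(1-\gamma))e+\varepsilon_1$.

After $\lceil\ln(2/\varepsilon)/(p(1-\gamma))\rceil$ such rounds, the gap is at most $\varepsilon$. It remains to divide the failure probability $\zeta$ among the rounds. □

### A.7 Proof of Theorem 3

Let $\mathcal B=\{0,1\}$. Each teammate below responds to the strategy that the agent used in the previous episode, and plays 0 throughout the first episode. The number of steps in $n$ episodes has mean $4n/3$.

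For (i) and (ii), let $\mathcal A=\{0,1\}\times\{1,\dots,M\}$ and
$$r_i((s,i'),b)=\tfrac38\big(\mathbf 1[b=s]+\mathbf 1[i'=i]\big).$$
Let $\Pi$ consist of the constant policies $(0,i')$. Such a policy has value 1 if $i'=i$ and $1/2$ otherwise, so the agent must find $i$.

Let $H$ consist of the initial history, with $\hat b=1$ and $L=1$, and let $o_s$ play $(s,1)$. The margins in (L2) are at least $3/8-1/4$. So this is a lever of strength $1/8$ in every task, and every task is responsive.

*Part (i).* Let the teammate play a deterministic best response. Fix the agent's randomness and the episode lengths. If there are at most $4n$ steps, the agent has at most $2^{4n}$ possible outputs. By Markov's inequality, there are more steps with probability at most $1/3$.

The success probability, averaged over $i$, is therefore at most $1/3+2^{4n}/M$. This proves (i).

*Part (ii).* Let $r_0$ be the task without the bonus term, and fix a best response $\rho_0(\sigma)$ to each $\sigma$ in that task. In task $i$, the teammate plays $\rho_0(\sigma)$ if this has loss at most $\delta$, and a best response otherwise.

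In task $i$, the loss of $\rho_0(\sigma)$ is at most
$$B_i(\sigma)=\sum_{t\ge1}\gamma^t\max_\rho\mathbb P_{\sigma,\rho}[\text{the index at step }t\text{ is }i\mid\text{step }t\text{ occurs}].$$
Each maximum is at most the sum of the corresponding probabilities over the $2^t$ fixed sequences of earlier teammate actions. Hence
$$\sum_iB_i(\sigma)\le\sum_{t\ge1}(2\gamma)^t=1.$$
So for each $\sigma$, the teammate departs from $\rho_0(\sigma)$ in at most $1/\delta$ tasks.

Run the agent against $\rho_0$, and use the same randomness in all tasks. The run in task $i$ coincides with this one for all but $n/\delta$ values of $i$. The average success probability is thus at most $(n/\delta+1)/M$, which proves (ii).

*Part (iii).* Let $\mathcal A=\{1,\dots,M\}$, let $\Pi$ consist of the constant policies, and put
$$r_i(a,b)=\tfrac35\big(\mathbf 1[a=i]+(1-b)/4\big).$$
We measure payoffs in units of $3/5$. Action 1 costs $1/4$, while a promise to play $i$ from the next step on is worth $1/3$. So each teammate action is strictly best against some strategy, and the tasks are responsive.

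Let the teammate play 0 at each history unless 1 has strictly larger worth. By (1), this is a best response.

Fix a history. Action 1 can be strictly better in task $i$ only if, after it, the teammate can obtain more than $1/4$ future plays of $i$ in expectation. As in part (ii), these maximal expectations sum over $i$ to at most $\sum_{t\ge1}\gamma^t2^{t-1}=1/2$. So at each history the teammate plays 1 in at most one task.

Compare each run with the run in which the teammate always plays 0. In expectation, they differ for at most $4n/3$ tasks. The average success probability is thus at most $(4n/3+1)/M$, which proves (iii). □

## References

1. Abreu D, Pearce D, Stacchetti E (1990) Toward a theory of discounted repeated games with imperfect monitoring. Econometrica 58(5):1041–1063
2. Amin K, Jiang N, Singh S (2017) Repeated inverse reinforcement learning. In: Adv. Neural Information Proc. Systems, vol 30
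3. Ananthakrishnan N, Bedaywi M, Jordan M, Russell S, Haghtalab N (2026) Provably optimal learning algorithms for assistance games. arXiv:2607.08012
4. Azar P, Micali S (2012) Rational proofs. In: Proc. 44th ACM Symp. Theory of Computing
5. Becker G, DeGroot M, Marschak J (1964) Measuring utility by a single-response sequential method. Behavioral Science 9(3):226–232
6. Bergerault A, Kone C, Ramponi G (2026) Learning rewards in strategic games. arXiv:2610.21912
7. Brown W, Schneider J, Vodrahalli K (2023) Is learning in games good for the learners? arXiv:2305.19496
8. Cao H, Cohen S, Szpruch L (2021) Identifiability in inverse reinforcement learning. arXiv:2106.03498
9. Chen S, Wang M, Yang Z (2023) Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085
10. Ely J, Välimäki J (2002) A robust folk theorem for the prisoner's dilemma. J Economic Theory 102(1):84–105
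11. Hadfield-Menell D, Dragan A, Abbeel P, Russell S (2016) Cooperative inverse reinforcement learning. In: Adv. Neural Information Proc. Systems, vol 29
12. Haghtalab N, Lykouris T, Nietert S, Wei A (2022) Learning in Stackelberg games with non-myopic agents. arXiv:2208.09407
13. Han M, Albert M, Xu H (2024) Learning in online principal-agent interactions: The power of menus. In: Proc. 38th AAAI Conf. Artificial Intelligence
14. Kleine Büning T, George AM, Dimitrakakis C (2022) Interactive inverse reinforcement learning for cooperative games. In: Proc. 39th Int. Conf. Machine Learning
15. Letchford J, Conitzer V, Munagala K (2009) Learning and approximating the optimal strategy to commit to. In: Proc. 2nd Int. Symp. Algorithmic Game Theory
16. Melo F, Sardinha A (2016) Ad hoc teamwork by learning teammates' task. J Autonomous Agents and Multiagent Systems 30(2):175–219
17. Ng A, Russell S (2000) Algorithms for inverse reinforcement learning. In: Proc. 17th Int. Conf. Machine Learning, pp 663–670
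18. Shapley L (1953) Stochastic games. Proc National Academy of Sciences 39(10):1095–1100
19. Stone P, Kaminka G, Kraus S, Rosenschein J (2010) Ad hoc autonomous agent teams: Collaboration without pre-coordination. In: Proc. 24th AAAI Conf. Artificial Intelligence, pp 1504–1509
20. Stone P, Kaminka G, Rosenschein J (2010) Leading a best-response teammate in an ad hoc team. In: Agent-Mediated Electronic Commerce, Springer, pp 132–146
21. Zhang BH, Lin T, Chen Y, Sandholm T (2025) Learning a game by paying the agents. arXiv preprint
22. Zhao G, Zhu B, Jiao J, Jordan M (2023) Online learning in Stackelberg games with an omniscient follower. arXiv:2301.11518
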